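\documentclass[pra,onecolumn,notitlepage,longbibliography]{revtex4-1}
\usepackage{amssymb,amsmath,amsthm,braket}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Eb}{\bar{E}}

\begin{document}

\title{Optimal generalization bounds for learning linear optics with coherent states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to absolute constants, the rate at which the empirical risk converges uniformly to the full risk when an $M$-mode linear optical circuit is trained on $T$ random coherent states. In the serial and parallel training schemes of Volkoff and Sornborger, the rate is $\min\{1,\Eb\}\min\{1,\sqrt{M/T}\}$, where $\Eb$ is the mean energy of a training state. This improves their serial bounds by a factor of order at least $\sqrt{M}$, corrects their parallel bound, and shows that at equal total energy neither scheme has an advantage. We further prove that $O(M/\epsilon^{2})$ training states give generalization error $\epsilon$ for every distribution of coherent states and every target quantum channel, Gaussian or not, with no energy constraint and no logarithmic factor. Earlier energy-independent bounds are at least quadratic in $M$. The proof writes an arbitrary Husimi function as an average of functions of three random quadratures.
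\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Programmable interferometers route and entangle the modes of a photonic processor, and laser light is the most convenient probe for calibrating them. In a variational calibration, the same coherent states are sent through a target device and a tunable circuit, and the circuit is adjusted until the outputs agree. A generalization bound says how many probe states are needed before the agreement seen in training can be trusted on new inputs.

For an $M$-mode linear optical target and $T$ uniformly random training states, this question was posed by Volkoff and Sornborger \cite{vs}. At fixed confidence, their Theorem 1 bounds the generalization error by
\begin{equation}
O\Big(\sqrt{EM^{2}\log T/T}\Big)\quad\text{in \textbf{ERM1}},\qquad
O\Big(\sqrt{EM\log (MT)/T^{3}}\Big)\quad\text{in \textbf{ERM2}}.
\label{eqn:old}
\end{equation}
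In the empirical risk minimization (ERM) setting \textbf{ERM1}, the training states are independent and each has energy $E$. In \textbf{ERM2}, they are the parts of one $MT$-mode coherent state of energy $E$. For independent states of energy $E/T$ (\textbf{ERM1'}), their argument gives $\sqrt{E}M/T$ up to logarithms, which suggests a polynomial advantage for \textbf{ERM2}.

Other generalization bounds for circuits are governed by the number of parameters, which here is $M^{2}$. This is true of the finite-dimensional bounds of Caro et al.\ \cite{caro}. It is also true of Rosati's continuous-variable (CV) theory \cite{rosati}, which gives the energy-independent sample size $\tilde{O}(M^{2}/\epsilon^{2})$ for Gaussian circuits, states and measurements, with further parameters entering for non-Gaussian data. The classical pseudo-dimension bound for Gaussian kernels with a learned covariance is likewise quadratic in the dimension \cite{srebro}. Related works treat no-free-lunch theorems for CV learning \cite{nfl}, tomography of Gaussian unitaries with chosen probes \cite{fanizza}, and extrapolation from low-energy coherent probes to other inputs \cite{pereira}.

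In the present work, we show that the relevant dimension for coherent state training is $M$. Theorem \ref{thm:free} gives the bound $O(\sqrt{M/T})$ for any distribution of coherent inputs and any target process. Theorem \ref{thm:sharp} gives matching upper and lower bounds in the three settings of Ref.~\cite{vs}, for all $M\ge2$, $T$ and $E$, together with a relative error bound. We also show that the second bound in (\ref{eqn:old}) can fail at large energy.

The main step is Lemma \ref{lem:rad}, a Rademacher complexity bound for Husimi functions composed with arbitrary linear maps. Several of its ingredients are classical. These are the random Fourier representation of the Gaussian kernel \cite{rr}, Schoenberg's representation of radial kernels as mixtures of spherical waves \cite{schoenberg}, the use of convex hulls of low-dimensional functions \cite{barron}, and Dudley's random extraction argument \cite{dudley}. Our observation is that grouping the Fourier modes into random three-dimensional subspaces produces functions whose complexity is controlled without any bound on amplitudes.

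We label coherent states by complex amplitudes $z\in\mathbb{C}^{M}$, so that the mean vector used in Ref.~\cite{vs} is $\sqrt{2}(\operatorname{Re}z,\operatorname{Im}z)$. The state $\ket{z}=D(z)\ket{0}$ has energy $\Vert z\Vert^{2}$, and
\begin{equation}
\vert\langle z\vert z'\rangle\vert^{2}=e^{-\Vert z-z'\Vert^{2}}.
\label{eqn:overlap}
\end{equation}
A linear optical unitary is identified with the matrix $V\in U(M)$ for which it maps $\ket{z}$ to $\ket{Vz}$. We identify $\mathbb{C}^{M}$ with $\mathbb{R}^{2M}$ and write a dot for the real inner product. For matrices, $\Vert\cdot\Vert$ is the operator norm and $\Vert\cdot\Vert_{p}$ is the Schatten norm. The $\sigma_{j}$ are independent uniform signs, and $c,c'$ are positive absolute constants that may change between occurrences. We assume $M\ge2$.

\section{Husimi functions and unit waves}

The fidelity of a state $\rho$ with the circuit output $\ket{Vz}$ is the (unnormalized) Husimi function of $\rho$ at the point $Vz$. We decompose it into functions on $\mathbb{R}^{3}$ of the kind known in scattering theory as Herglotz waves.

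\begin{definition}
Let $\theta$ be uniform on the unit sphere of $\mathbb{R}^{3}$. A unit wave is a function
$G(y)=\operatorname{Re}\Ex_{\theta}[f(\theta)e^{i\theta\cdot y}]$ on $\mathbb{R}^{3}$ with $\Ex_{\theta}\vert f(\theta)\vert^{2}\le1$.
\end{definition}
By the Cauchy--Schwarz inequality, a unit wave satisfies $\vert G\vert\le1$ and is $1$-Lipschitz.

\begin{lemma}\label{lem:rep}
Let $\Xi$ be a $3\times2M$ matrix of independent centered real Gaussians of variance $2$. For every $M$-mode state $\rho$ there are numbers $a(\Xi)\ge0$ and unit waves $G^{\Xi}$ such that $\Ex_{\Xi}\,a(\Xi)^{2}\le1$ and
\begin{equation}
\bra{z}\rho\ket{z}=\Ex_{\Xi}\big[a(\Xi)\,G^{\Xi}(\Xi z)\big]\qquad\text{for all }z\in\mathbb{C}^{M}.
\label{eqn:rep}
\end{equation}
\end{lemma}
\begin{proof}
Let $\xi$ have law $\nu=N(0,2I_{2M})$, so that $\Ex\, e^{i\xi\cdot(z-z')}=e^{-\Vert z-z'\Vert^{2}}$. By (\ref{eqn:overlap}), the assignment $\ket{z}\bra{z}\mapsto e^{i\xi\cdot z}$ preserves inner products. It therefore extends to an isometry from the closed Hilbert--Schmidt span of the coherent projectors into $L^{2}(\nu)$. Let $h$ be a Borel representative of the image of the orthogonal projection of $\rho$ onto that span. Then
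\begin{equation}
\bra{z}\rho\ket{z}=\Ex\big[\overline{h(\xi)}\,e^{i\xi\cdot z}\big],\qquad \Ex\vert h(\xi)\vert^{2}\le\tr\rho^{2}\le1 .
\label{eqn:fourier}
\end{equation}
For each unit vector $\theta$, the vector $\Xi^{\mathsf T}\theta$ has law $\nu$. Define
\[
a(\Xi)^{2}=\Ex_{\theta}\vert h(\Xi^{\mathsf T}\theta)\vert^{2},\qquad
G^{\Xi}(y)=a(\Xi)^{-1}\operatorname{Re}\Ex_{\theta}\big[\overline{h(\Xi^{\mathsf T}\theta)}\,e^{i\theta\cdot y}\big],
\]
with $G^{\Xi}=0$ if $a(\Xi)=0$. Substituting $\xi=\Xi^{\mathsf T}\theta$ in (\ref{eqn:fourier}) and applying Fubini's theorem proves both claims.
\end{proof}

Plane waves alone would not serve our purpose, because the functions $v\mapsto\cos(bv)$ with unbounded $b$ shatter arbitrarily large sets. A unit wave, in contrast, is appreciable only on a few balls, so finitely many thresholds resolve it.

\begin{lemma}\label{lem:thr}
For every unit wave $G$ and $0<\gamma\le1$, there is a set $\Lambda\subset\mathbb{R}$ with $\vert\Lambda\vert\le42\gamma^{-5}$ and the following property. If $\vert G(y)-G(y')\vert>2\gamma$, then for some $i\in\{1,2,3\}$ an element of $\Lambda$ lies strictly between $y_{i}$ and $y_{i}'$.
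\end{lemma}
\begin{proof}
Put $R=2/\gamma^{2}$. Suppose that $y^{(1)},\ldots,y^{(N)}$ lie in $\{\vert G\vert>\gamma\}$ and have pairwise distances at least $R$. Let $s_{n}$ be the sign of $G(y^{(n)})$. Since $\Ex_{\theta}e^{i\theta\cdot y}=\sin\Vert y\Vert/\Vert y\Vert$, the Cauchy--Schwarz inequality gives
\[
N^{2}\gamma^{2}<\Big(\sum_{n}s_{n}G(y^{(n)})\Big)^{2}\le\Ex_{\theta}\Big\vert\sum_{n}s_{n}e^{i\theta\cdot y^{(n)}}\Big\vert^{2}\le N+\frac{N^{2}}{R}.
\]
Hence $N<R$. Take a maximal family of such points. The balls of radius $R$ around them cover $\{\vert G\vert>\gamma\}$. Let $\Lambda$ consist of the integer multiples of $\gamma$ within distance $R+\gamma$ of some coordinate of some $y^{(n)}$. Then $\vert\Lambda\vert\le3R(2R/\gamma+3)\le42\gamma^{-5}$.

If $\vert G(y)-G(y')\vert>2\gamma$, then one of the two points, say $y$, lies in one of the balls. The Lipschitz property gives $\Vert y-y'\Vert>2\gamma$, so $\vert y_{i}-y_{i}'\vert>\gamma$ for some $i$. There is then a multiple of $\gamma$ strictly between $y_{i}$ and $y_{i}'$ and within $\gamma$ of $y_{i}$, and it belongs to $\Lambda$.
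\end{proof}

\begin{lemma}\label{lem:rad}
For any vectors $v_{1},\ldots,v_{T}\in\mathbb{R}^{d}$ and any $M$-mode states $\rho_{1},\ldots,\rho_{T}$,
\begin{equation}
\Ex_{\sigma}\sup_{A}\Big\vert\sum_{j=1}^{T}\sigma_{j}\bra{Av_{j}}\rho_{j}\ket{Av_{j}}\Big\vert\le c\sqrt{dT},
\label{eqn:rad}
\end{equation}
where $A$ ranges over all real-linear maps $\mathbb{R}^{d}\to\mathbb{C}^{M}$.
\end{lemma}
\begin{proof}
We first show that for unit waves $G_{j}$ and a nonzero vector $a\in\mathbb{R}^{T}$,
\begin{equation}
\Ex_{\sigma}\sup_{B\in\mathbb{R}^{3\times d}}\Big\vert\sum_{j}\sigma_{j}a_{j}G_{j}(Bv_{j})\Big\vert\le c\sqrt{d}\,\Vert a\Vert .
\label{eqn:radwave}
\end{equation}
Let $\mu$ be the probability distribution $\mu_{j}=a_{j}^{2}/\Vert a\Vert^{2}$. Fix $0<\gamma\le1$, and let $B_{1},\ldots,B_{N}$, $N\ge2$, satisfy
\[
\sum_{j}\mu_{j}\big(G_{j}(B_{n}v_{j})-G_{j}(B_{n'}v_{j})\big)^{2}>9\gamma^{2}\qquad(n\ne n').
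\]
Say that $j$ distinguishes $n$ from $n'$ if the difference in this sum exceeds $2\gamma$ in absolute value. Each difference is at most $2$ in absolute value, so the indices that distinguish a given pair have $\mu$-measure greater than $(9\gamma^{2}-4\gamma^{2})/4>\gamma^{2}$. Draw $m=\lceil2\gamma^{-2}\log N\rceil\le4\gamma^{-2}\log N$ indices independently from $\mu$. The probability that some pair is distinguished by none of them is at most $\binom{N}{2}e^{-m\gamma^{2}}<1$. We may therefore fix at most $m$ indices that distinguish all pairs, discarding those with $v_{j}=0$.

For these indices, take the sets $\Lambda_{j}$ of Lemma \ref{lem:thr} and form the hyperplanes
\[
\{B\in\mathbb{R}^{3\times d}:(Bv_{j})_{i}=\lambda\},\qquad i\in\{1,2,3\},\quad\lambda\in\Lambda_{j}.
\]
Their number is $K\le504\gamma^{-7}\log N$, and every pair $B_{n},B_{n'}$ is strictly separated by one of them. A sufficiently small shift of the hyperplanes preserves these separations and ensures that none contains a $B_{n}$. The $B_{n}$ then lie in distinct cells of an arrangement in $\mathbb{R}^{3d}$, so
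\[
N\le\sum_{i=0}^{3d}\binom{K}{i}\le\Big[e\Big(1+\frac{K}{3d}\Big)\Big]^{3d}.
\]
For $x=(\log N)/(3d)$, this implies $x\le1+\log(504\gamma^{-7})+\log(1+x)$. Using $\log(1+x)\le x/2+1/5$, we find $x\le15\log(e/\gamma)$, that is,
\begin{equation}
\log N\le45\,d\log(e/\gamma).
\label{eqn:entropy}
\end{equation}

Dudley's inequality \cite{vershynin} states that a subset $\mathcal{T}$ of the ball of radius $R$ about the origin in $\mathbb{R}^{T}$ satisfies
\[
\Ex\sup_{w\in\mathcal{T}}\vert\sigma\cdot w\vert\le R+c\int_{0}^{2R}\sqrt{\log N(\eta)}\,d\eta,
\]
where $N(\eta)$ is the largest size of a subset of $\mathcal{T}$ with pairwise distances greater than $\eta$. Apply it to the vectors $(a_{j}G_{j}(Bv_{j}))_{j}$, with $R=\Vert a\Vert$ and $\eta=3\gamma\Vert a\Vert$. Together with (\ref{eqn:entropy}), it proves (\ref{eqn:radwave}).

Now apply Lemma \ref{lem:rep} to every $\rho_{j}$, using the same matrix $\Xi$ for all $j$. The resulting $a_{j}(\Xi)$ and $G_{j}^{\Xi}$ do not depend on $A$, which enters only through the $3\times d$ matrix $\Xi A$. The left side of (\ref{eqn:rad}) is therefore at most
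\[
\Ex_{\Xi}\Ex_{\sigma}\sup_{B\in\mathbb{R}^{3\times d}}\Big\vert\sum_{j}\sigma_{j}a_{j}(\Xi)G_{j}^{\Xi}(Bv_{j})\Big\vert
\le c\sqrt{d}\;\Ex_{\Xi}\Big(\sum_{j}a_{j}(\Xi)^{2}\Big)^{1/2}\le c\sqrt{dT}.\qedhere
\]
\end{proof}

\section{ERM with coherent training states}

A training set $S$ consists of pairs $(z_{j},\rho_{j})$, $j=1,\ldots,T$, where $\rho_{j}$ is the output of the target on the input $\ket{z_{j}}$. The empirical risk, the full risk and the uniform generalization error are
\begin{equation}
\hat{C}_{S}(V)=\frac{1}{T}\sum_{j=1}^{T}\big(1-\bra{Vz_{j}}\rho_{j}\ket{Vz_{j}}\big),\qquad
C(V)=\Ex_{S}\,\hat{C}_{S}(V),\qquad
\Delta_{S}=\sup_{V\in U(M)}\vert\hat{C}_{S}(V)-C(V)\vert .
\end{equation}
A bound on $\Delta_{S}$ applies to the output of every training procedure, including exact and approximate minimization over any ansatz. For a linear optical target $U$, we identify $S$ with $(z_{1},\ldots,z_{T})$ and recover the empirical risk of Ref.~\cite{vs},
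\begin{equation}
\hat{C}_{S}(V)=\frac{1}{T}\sum_{j=1}^{T}\phi(z_{j}^{\dagger}Q_{V}z_{j}),\qquad
\phi(s)=1-e^{-s},\qquad Q_{V}=(U-V)^{\dagger}(U-V).
\label{eqn:er}
\end{equation}

For such targets, set $\Eb=E$ in \textbf{ERM1} and $\Eb=E/T$ in \textbf{ERM1'} and \textbf{ERM2}. In \textbf{ERM1} and \textbf{ERM1'}, the $z_{j}$ are independent and uniform on the sphere $\Vert z\Vert^{2}=\Eb$. In \textbf{ERM2}, $S$ is uniform on the sphere $\sum_{j}\Vert z_{j}\Vert^{2}=T\Eb$. We also use an auxiliary \emph{Gaussian setting}, in which the $z_{j}$ are independent circular complex Gaussian vectors with covariance $\Eb I/M$. Its full risk is written $C_{\mathrm{G}}$. The next lemma relates the four settings.

\begin{lemma}\label{lem:couple}
Let $t_{V}=\Eb\Vert U-V\Vert_{2}^{2}/M$. In all four settings,
\begin{equation}
\frac{t_{V}}{1+t_{V}}\le C(V)\le\min\{1,t_{V}\},\qquad \Ex\Vert z_{j}\Vert^{2n}\le n!\,\Eb^{n}\quad(n=1,2,\ldots).
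\label{eqn:basic}
\end{equation}
Moreover, let $S$ be an \textbf{ERM2} training set, and let $\tau$ be an independent average of $MT$ independent exponential variables of mean $1$. Then $S'=\sqrt{\tau}S$ is a Gaussian training set, and for all $V$,
\begin{equation}
\vert\hat{C}_{S'}(V)-\hat{C}_{S}(V)\vert\le\vert\tau-1\vert\,\hat{C}_{S}(V),\qquad
\vert C_{\mathrm{G}}(V)-C(V)\vert\le\frac{C(V)}{\sqrt{MT}}.
\label{eqn:couple}
\end{equation}
\end{lemma}
\begin{proof}
The law of $S'$ follows from the polar decomposition of a Gaussian vector. Since $\phi$ is increasing and concave with $\phi(0)=0$, we have $\vert\phi(\tau s)-\phi(s)\vert\le\vert\tau-1\vert\phi(s)$. Together with $\Ex\vert\tau-1\vert\le(MT)^{-1/2}$, this gives (\ref{eqn:couple}).

The upper bound on $C$ follows from $\phi(s)\le\min\{1,s\}$ and $\Ex z_{j}z_{j}^{\dagger}=\Eb I/M$. In the Gaussian setting,
\[
1-C_{\mathrm{G}}(V)=\det(I+\Eb Q_{V}/M)^{-1}\le(1+t_{V})^{-1},\qquad
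\Ex\Vert z_{j}\Vert^{2n}=\Eb^{n}\prod_{i=0}^{n-1}(1+i/M)\le n!\,\Eb^{n}.
\]
In each of the other settings, $z_{j}$ becomes Gaussian on multiplication by the square root of an independent variable of mean $1$. Jensen's inequality then shows that $C\ge C_{\mathrm{G}}$ and that the moments are no larger than the Gaussian ones.
\end{proof}

The Chernoff bound for $\tau$ reads
\begin{equation}
P(\vert\tau-1\vert\ge\eta)\le2e^{-MT\eta^{2}/4},\qquad0\le\eta\le1.
\label{eqn:tau}
\end{equation}

Exact minimization of (\ref{eqn:er}) over all of $U(M)$ can be analyzed directly. The minimizers are the unitaries that agree with $U$ on the span of the $z_{j}$. For $T\ge M$ the only minimizer is almost surely $U$, as noted in Ref.~\cite{vs}. For $T<M$, a no-free-lunch argument in the spirit of Ref.~\cite{nfl} gives the following.

\begin{lemma}\label{lem:nfl}
Let $T<M$. Almost surely, every minimizer $V$ of (\ref{eqn:er}) has $t_{V}\le4\Eb(1-T/M)$. For every measurable rule that selects $V_{S}$ from the data $(z_{j},Uz_{j})_{j}$, there is a target $U$ for which $t_{V_{S}}\ge\Eb(1-T/M)$ with probability at least $1/2$.
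\end{lemma}
\begin{proof}
For a minimizer, $U-V$ has rank at most $M-T$ and norm at most $2$, which proves the first claim. Next let $U$ be Haar random, let $\Pi$ project onto the orthogonal complement of the $z_{j}$, and put $U'=U(I-2\Pi)$. The pairs $(S,U)$ and $(S,U')$ have the same law and produce the same data. Since $\Vert U-U'\Vert_{2}=2\sqrt{M-T}$, at least one of $U,U'$ is at distance at least $\sqrt{M-T}$ from $V_{S}$. The claimed event thus has probability at least $1/2$ on average over $U$, and hence for some $U$.
\end{proof}

In \textbf{ERM2} with $M=E=2T$, Lemmas \ref{lem:couple} and \ref{lem:nfl} give a target for which $\hat{C}_{S}(V_{S})=0$ and $C(V_{S})\ge1/2$ with probability at least $1/2$. The second bound in (\ref{eqn:old}) would instead give an error $O(\sqrt{\log T/T})$ with probability $3/4$. That bound therefore does not hold as stated. Its derivation applies the unit-sphere form of L\'evy's lemma on a sphere of radius $\sqrt{2E}$. The correct dependence on energy is found below.

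\section{Generalization bounds}

We begin with a bound that assumes nothing about the target or the distribution of the inputs.

\begin{theorem}\label{thm:free}
(Generalization bound for arbitrary targets) Let the pairs $(z_{j},\rho_{j})$ be independent and identically distributed, with any law on amplitudes and $M$-mode states. Then $\Ex\Delta_{S}\le c\sqrt{M/T}$, and with probability at least $1-\delta$,
\begin{equation}
\Delta_{S}\le c\sqrt{\frac{M}{T}}+\sqrt{\frac{\log(1/\delta)}{2T}}.
\label{eqn:free}
\end{equation}
If the supremum is restricted to linear optical $k$-juntas, i.e., circuits that act nontrivially on at most $k$ of the modes, then (\ref{eqn:free}) holds with $k\log(eM/k)$ in place of $M$.
\end{theorem}
\begin{proof}
Symmetrization \cite{lt} and Lemma \ref{lem:rad} with $d=2M$ give
\[
\Ex\Delta_{S}\le\frac{2}{T}\,\Ex\sup_{V}\Big\vert\sum_{j}\sigma_{j}\bra{Vz_{j}}\rho_{j}\ket{Vz_{j}}\Big\vert\le c\sqrt{\frac{M}{T}}.
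\]
Replacing one training pair changes $\Delta_{S}$ by at most $1/T$. McDiarmid's inequality \cite{vershynin} therefore gives
\begin{equation}
P(\Delta_{S}\ge\Ex\Delta_{S}+\eta)\le e^{-2T\eta^{2}},
\label{eqn:mcd}
\end{equation}
and (\ref{eqn:free}) follows.

If $V$ acts only on a set $J$ of $k$ modes, then $w_{j}=(V-I)z_{j}$ is a linear function of the $2k$ real coordinates of $z_{j}$ in $J$. Also, $\bra{Vz_{j}}\rho_{j}\ket{Vz_{j}}=\bra{w_{j}}D(z_{j})^{\dagger}\rho_{j}D(z_{j})\ket{w_{j}}$. For fixed $J$, the same argument thus applies with $d=2k$. A union bound over the at most $(eM/k)^{k}$ sets $J$ completes the proof.
\end{proof}

In particular, with $T=O((M+\log(1/\delta))/\epsilon^{2})$ training states, an empirical risk minimizer has full risk within $\epsilon$ of that of the best linear optical approximation to an arbitrary channel.

To obtain the exact energy dependence for linear optical targets, we use three standard estimates. The first combines symmetrization with the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{lt}. Let the $z_{j}$ be independent, and let $\mathcal{Q}$ be a bounded set of positive semidefinite matrices. Suppose that $\psi(0)=0$ and that $\psi$ is $L(z)$-Lipschitz on $[0,\sup_{Q\in\mathcal{Q}}z^{\dagger}Qz]$. Then
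\begin{align}
\Ex\sup_{Q\in\mathcal{Q}}\Big\vert\sum_{j}\big(\psi(z_{j}^{\dagger}Qz_{j})-\Ex\psi(z_{j}^{\dagger}Qz_{j})\big)\Big\vert
&\le4\,\Ex\sup_{Q\in\mathcal{Q}}\Big\vert\tr Q\sum_{j}\sigma_{j}L(z_{j})z_{j}z_{j}^{\dagger}\Big\vert\label{eqn:con1}\\
&\le4\sup_{Q\in\mathcal{Q}}\Vert Q\Vert_{2}\,\Big(\sum_{j}\Ex\,L(z_{j})^{2}\Vert z_{j}\Vert^{4}\Big)^{1/2},\label{eqn:con2}
\end{align}
where the last step is the Cauchy--Schwarz inequality.

The second is the covariance bound for sub-Gaussian vectors \cite[Theorem 4.7.1]{vershynin}. In \textbf{ERM1}, \textbf{ERM1'} and the Gaussian setting, it gives $\Ex\Vert\sum_{j\le n}(z_{j}z_{j}^{\dagger}-\Eb I/M)\Vert\le c\Eb(\sqrt{n/M}+1)$. Applying it separately to the terms of each sign, and using $\Ex\vert\sum_{j}\sigma_{j}\vert\le\sqrt{T}$, we obtain
\begin{equation}
\Ex\Big\Vert\sum_{j=1}^{T}\sigma_{j}z_{j}z_{j}^{\dagger}\Big\Vert\le c\,\Eb\sqrt{T/M}\qquad(T\ge M).
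\label{eqn:cov}
\end{equation}

The third is concentration of measure. Consider a sphere of radius $R$ in $\mathbb{R}^{n}$, or a product of such spheres with the Euclidean metric. For an $L$-Lipschitz function $f$, the logarithmic Sobolev inequality gives $P(f\ge\Ex f+\eta)\le\exp[-(n-2)\eta^{2}/(2R^{2}L^{2})]$. For independent real Gaussians of variance $s^{2}$, the bound is $\exp[-\eta^{2}/(2s^{2}L^{2})]$ \cite[Chapter 5]{ledoux}. Hence, in all four settings, an $L$-Lipschitz function of $S\in\mathbb{C}^{MT}$ satisfies
\begin{equation}
P(f\ge\Ex f+\eta)\le\exp\Big(-\frac{M\eta^{2}}{2\Eb L^{2}}\Big).
\label{eqn:levy}
\end{equation}

\begin{theorem}\label{thm:sharp}
(Optimal generalization bounds for linear optical targets) Let $U\in U(M)$, $T\ge1$, $\Eb>0$ and $0<\delta<1$, and put
\begin{equation}
r=\min\{1,\Eb\}\,\min\Big\{1,\sqrt{\frac{M}{T}}\Big\},\qquad
\kappa=\min\Big\{1,\sqrt{\frac{\Eb}{M}},\frac{\Eb}{\sqrt{M}}\Big\}.
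\end{equation}
The following statements hold in each of \textbf{ERM1}, \textbf{ERM1'} and \textbf{ERM2}.
\begin{enumerate}
\item[(a)] $\Ex\Delta_{S}\le cr$, and with probability at least $1-\delta$,
\begin{equation}
\Delta_{S}\le c\,r+c\,\kappa\sqrt{\frac{\log(2/\delta)}{T}}.
\label{eqn:upper}
\end{equation}
\item[(b)] $\Ex\Delta_{S}\ge c'r$. Moreover, there is a compact ansatz $\mathcal{A}\subset U(M)$, independent of $S$, whose empirical risk minimizers $V_{S}$ satisfy $C(V_{S})-\hat{C}_{S}(V_{S})\ge c'r$ with probability at least $1-e^{-c'M\min\{M,T\}}$.
\item[(c)] If $0<\epsilon<1$ and $T\ge c(M+\log(2/\delta))/\epsilon^{2}$, then with probability at least $1-\delta$,
\begin{equation}
(1-\epsilon)C(V)\le\hat{C}_{S}(V)\le(1+\epsilon)C(V)\qquad\text{for all }V\in U(M).
\label{eqn:rel}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) In the three settings, $\sum_{j}\Vert z_{j}\Vert^{2}=T\Eb$ and $\Vert Q_{V}\Vert\le4$. Thus $\hat{C}_{S}$, $C$ and $\Delta_{S}$ are at most $\min\{1,4\Eb\}$, which settles the case $T<M$.

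Let $T\ge M$, and consider first \textbf{ERM1}, \textbf{ERM1'} and the Gaussian setting. Inequality (\ref{eqn:con2}), with $\psi=\phi$, $L=1$ and $\Vert Q_{V}\Vert_{2}\le4\sqrt{M}$, gives $\Ex\Delta_{S}\le16\sqrt{2}\,\Eb\sqrt{M/T}$. Combining this with Theorem \ref{thm:free} gives $\Ex\Delta_{S}\le cr$. For \textbf{ERM2}, the coupling (\ref{eqn:couple}) gives
\begin{equation}
\Delta_{S}\le\Delta_{S'}+\min\{1,4\Eb\}\big(\vert\tau-1\vert+(MT)^{-1/2}\big),
\label{eqn:transfer}
\end{equation}
where $\Delta_{S'}$ refers to the Gaussian setting. Hence $\Ex\Delta_{S}\le cr$ here as well.

It remains to prove (\ref{eqn:upper}) with each of the three entries of $\kappa$. For the entry $1$, use (\ref{eqn:mcd}) in \textbf{ERM1} and \textbf{ERM1'}. In \textbf{ERM2}, use (\ref{eqn:transfer}), then (\ref{eqn:mcd}) for $S'$, and (\ref{eqn:tau}) with $\eta=2\sqrt{\log(4/\delta)/(MT)}$. If this $\eta$ exceeds $1$, the claim follows from $\Delta_{S}\le1$.

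For the other two entries, put $A=U-V$. The gradient of $z\mapsto\phi(\Vert Az\Vert^{2})$ has norm at most
\[
2\Vert A\Vert\,\Vert Az\Vert e^{-\Vert Az\Vert^{2}}\le\min\{2,8\Vert z\Vert\}.
\]
On the ball $\sum_{j}\Vert z_{j}\Vert^{2}\le T\Eb$, every $\hat{C}_{S}(V)$ is therefore Lipschitz in $S$ with constant $\min\{2,8\sqrt{\Eb}\}/\sqrt{T}$, and so is $\Delta_{S}$. Now apply (\ref{eqn:levy}).

(b) Put $\omega=\min\{1,\sqrt{M/T}\}$, $\beta=10^{-4}\min\{1,\Eb\}$ and $\lambda=\beta/\Eb$. Choose a real $\alpha$ with $\vert1-e^{i\alpha}\vert^{2}=\lambda$. Let $\mathcal{A}$ consist of the circuits $V_{\Pi}=Ue^{i\alpha\Pi}$, where $\Pi$ is an orthogonal projector of rank $\lfloor M/2\rfloor$. Then $Q_{V_{\Pi}}=\lambda\Pi$. By unitary invariance, these circuits have a common full risk $C_{0}\le\beta$. The quantity to be bounded is
\[
\Gamma=C_{0}-\min_{\Pi}\hat{C}_{S}(V_{\Pi})\le\Delta_{S}.
\]

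Let $\Ex'$ denote expectation conditional on the norms $\Vert z_{j}\Vert$. In all three settings, the directions $u_{j}=z_{j}/\Vert z_{j}\Vert$ are conditionally independent and uniform. Thus $\Ex'\hat{C}_{S}(V_{\Pi})$ does not depend on $\Pi$, and its mean is $C_{0}$. Write $\phi(s)=s-\psi(s)$, so that $0\le\psi(s)\le s^{2}/2$ and $0\le\psi'(s)\le s$, and define
\[
p_{j}=\frac{\Vert z_{j}\Vert^{2}}{T\Eb},\qquad Y_{j}=u_{j}u_{j}^{\dagger}-\frac{I}{M},\qquad X=\sum_{j}p_{j}Y_{j},
\]
\[
W=\frac{1}{T}\sup_{\Pi}\Big\vert\sum_{j}\big(\psi(\lambda z_{j}^{\dagger}\Pi z_{j})-\Ex'\psi(\lambda z_{j}^{\dagger}\Pi z_{j})\big)\Big\vert .
\]
Separating the linear part of $\phi$ gives
\begin{equation}
\Ex\Gamma=\Ex\max_{\Pi}\big(\Ex'\hat{C}_{S}(V_{\Pi})-\hat{C}_{S}(V_{\Pi})\big)\ge\beta\,\Ex\max_{\Pi}\tr(-\Pi X)-\Ex W.
\label{eqn:split}
\end{equation}

The bound $0\le\psi(s)\le s^{2}/2$ and the moments in (\ref{eqn:basic}) give $\Ex W\le\beta^{2}$. We can also apply (\ref{eqn:con2}) conditionally, with $L(z)=\lambda\Vert z\Vert^{2}$ and $\Vert\lambda\Pi\Vert_{2}\le\lambda\sqrt{M}$. Averaging over the norms then gives $\Ex W\le4\sqrt{24}\,\beta^{2}\sqrt{M/T}$. Hence $\Ex W\le20\beta^{2}\omega$.

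For the linear term, the sum of the $m$ largest eigenvalues of the traceless matrix $-X$ is concave in $m$. It vanishes at $m=0$ and $m=M$, and its maximum is $\Vert X\Vert_{1}/2$. Since $M/3\le\lfloor M/2\rfloor\le M/2$, it follows that
\[
\max_{\Pi}\tr(-\Pi X)\ge\Vert X\Vert_{1}/6.
\]
The $Y_{j}$ are independent and centered, with $\Ex Y_{j}^{2}=(1-1/M)I/M$ and $\tr Y_{j}^{4}\le1$. Using $\sum_{j}p_{j}=1$, $\Ex p_{j}^{4}\le24/T^{4}$ and $\tr(Y_{i}Y_{j}Y_{i}Y_{j})\le\tr(Y_{i}^{2}Y_{j}^{2})$, we obtain
\[
\Ex\tr X^{2}\ge\frac{1}{2T},\qquad
\Ex\tr X^{4}\le\sum_{j}\Ex p_{j}^{4}+\frac{3}{M}\sum_{i\ne j}\Ex p_{i}^{2}p_{j}^{2}\le\frac{96}{T^{2}\min\{M,T\}}.
\]
H\"older's inequality gives $(\Ex\Vert X\Vert_{1})^{2}\ge(\Ex\tr X^{2})^{3}/\Ex\tr X^{4}\ge\omega^{2}/768$, so $\Ex\Vert X\Vert_{1}\ge\omega/28$. Substitution in (\ref{eqn:split}) yields
\[
\Ex\Gamma\ge\Big(\frac{1}{168}-20\beta\Big)\beta\omega\ge\frac{\beta\omega}{300}.
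\]
Since $\beta\omega=10^{-4}r$, this proves the claim in expectation. Finally, $\Gamma$ is $2\lambda\sqrt{\Eb/T}$-Lipschitz on the ball used in (a). Applying (\ref{eqn:levy}) to $-\Gamma$ shows that $\Gamma\ge\beta\omega/600$ except with probability at most $e^{-c'MT\omega^{2}}=e^{-c'M\min\{M,T\}}$.

(c) Consider first \textbf{ERM1}, \textbf{ERM1'} and the Gaussian setting. If $t_{V}>1$, then $C(V)\ge1/2$ by (\ref{eqn:basic}). Theorem \ref{thm:free} gives (\ref{eqn:rel}) for all such $V$, except with probability $\delta/2$. The case $t_{V}=0$ is trivial. For the remaining circuits, $C(V)\ge t_{V}/2$. Put $l_{0}=\lceil2\log_{2}M\rceil$ and divide them into the classes
\[
\mathcal{V}_{l}=\{V:2^{-l-1}<t_{V}\le2^{-l}\}\quad(0\le l<l_{0}),\qquad
\mathcal{V}_{l_{0}}=\{V:0<t_{V}\le2^{-l_{0}}\}.
\]
We claim that every nonempty class satisfies
\begin{equation}
\Ex\sup_{V\in\mathcal{V}_{l}}\frac{\vert\hat{C}_{S}(V)-C(V)\vert}{t_{V}}\le c\sqrt{\frac{M}{T}}.
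\label{eqn:block}
\end{equation}
For $l<l_{0}$, this follows from (\ref{eqn:con1}) and (\ref{eqn:cov}), because $\tr Q_{V}\le2^{-l}M/\Eb$.

For $l=l_{0}$, put $s=z^{\dagger}(Q_{V}/t_{V})z$. The matrix $Q_{V}/t_{V}$ has trace $M/\Eb$, and the normalized loss is
\[
\frac{\phi(t_{V}s)}{t_{V}}=s-\int_{0}^{t_{V}}\chi_{b}(s)\,db,\qquad\chi_{b}(s)=\int_{0}^{s}ve^{-bv}\,dv .
\]
The term $s$ contributes at most $c\sqrt{M/T}$, as before. On the range of $s$, the function $\chi_{b}$ is Lipschitz with $L(z)=M\Vert z\Vert^{2}/\Eb$. For each fixed $b$, (\ref{eqn:con2}) therefore bounds the expected uniform deviation of its empirical mean by $20M^{2}/\sqrt{T}$. Integrating over $0\le b\le2^{-l_{0}}\le M^{-2}$ proves (\ref{eqn:block}).

Now let
\[
Z_{l}=\sup_{V\in\mathcal{V}_{l}}\Big\vert\sqrt{\hat{C}_{S}(V)/C(V)}-1\Big\vert .
\]
Since $\vert\sqrt{x}-1\vert\le\vert x-1\vert$, (\ref{eqn:block}) gives $\Ex Z_{l}\le c\sqrt{M/T}$. The function $x\mapsto\sqrt{\phi(x^{2})}$ is $1$-Lipschitz, because $\phi(s)\ge se^{-s}$. Thus $\hat{C}_{S}(V)^{1/2}$ is Lipschitz in $S$ with constant $\Vert U-V\Vert/\sqrt{T}$. Moreover,
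\[
\Vert U-V\Vert^{2}\le Mt_{V}/\Eb\le2MC(V)/\Eb .
\]
Hence $Z_{l}$ is $\sqrt{2M/(\Eb T)}$-Lipschitz, and (\ref{eqn:levy}) gives $P(Z_{l}\ge\Ex Z_{l}+\eta)\le e^{-T\eta^{2}/4}$. There are $l_{0}+1\le e^{M}$ classes. Under the hypothesis on $T$, all $Z_{l}$ are therefore at most $\epsilon/3$, except with probability $\delta/2$. This implies (\ref{eqn:rel}).

For \textbf{ERM2}, apply the Gaussian case to $S'$ with accuracy $\epsilon'=\epsilon/5$ and failure probability $\delta/2$. After increasing $c$, we also have $(MT)^{-1/2}\le\epsilon'$, and (\ref{eqn:tau}) gives $\vert\tau-1\vert\le\epsilon'$ except with probability $\delta/2$. By (\ref{eqn:couple}), for all $V\ne U$,
\[
1-\epsilon\le\frac{(1-\epsilon')^{2}}{1+\epsilon'}\le\frac{\hat{C}_{S}(V)}{C(V)}\le\frac{(1+\epsilon')^{2}}{1-\epsilon'}\le1+\epsilon.\qedhere
\]
\end{proof}

Because $\min\{1,\Eb\}\le\sqrt{\Eb}$, part (a) improves the \textbf{ERM1} and \textbf{ERM1'} bounds of Ref.~\cite{vs} by a factor of order at least $\sqrt{M}$ at every energy. It also removes their logarithms and their unbounded growth with $E$. In \textbf{ERM2}, it improves on (\ref{eqn:old}) for $E\le1$ and gives the correct rate for larger $E$.

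At total energy $E$, both \textbf{ERM1'} and \textbf{ERM2} have $r\le\epsilon<1$ exactly when
\begin{equation}
T\ge\min\Big\{\frac{E}{\epsilon},\ \Big(\frac{E^{2}M}{\epsilon^{2}}\Big)^{1/3},\ \frac{M}{\epsilon^{2}}\Big\}.
\label{eqn:size}
\end{equation}
At fixed confidence, the order $M/\epsilon^{2}$ in part (c) is also optimal. Indeed, the circuits in part (b) have $C_{0}\le\beta$, so their largest relative error is at least of order $\omega$.

\section{Discussion}

A linear optical circuit has $M^{2}$ parameters, yet of order $M$ coherent training states control its risk uniformly. The reason is that, for each value of the random matrix in (\ref{eqn:rep}), the loss depends on only three linear functionals of the input. Unitarity plays no role in Lemma \ref{lem:rad}, so Theorem \ref{thm:free} also holds for ansatz circuits with photon loss and displacements.

Equation (\ref{eqn:size}) shows that the choice between serial and parallel sources can be made on experimental grounds alone. Its first two terms can be sublinear in $M$ because dividing a fixed energy among many states makes the risk of every circuit small. The relative bound (\ref{eqn:rel}) is not affected by this, and it certifies approximate minimizers at any energy.

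The restriction to coherent inputs in Theorem \ref{thm:free} is necessary. Let $U=I$, and train on squeezed vacua of energy $n$ in the modes $u=(e_{j}+e_{k})/\sqrt{2}$, with the pair $j<k$ uniformly random. The fidelity between the target and circuit outputs is $\vert1+n(1-(u^{\dagger}Vu)^{2})\vert^{-1}$. Take $V=e^{iH/n}$, where $H$ is the adjacency matrix of the pairs absent from the training set. As $n\to\infty$, the fidelity tends to $1$ on the training pairs and to $1/\sqrt{5}$ on all others. For large $n$, the uniform generalization error therefore exceeds $1/4$ whenever $T\le M(M-1)/4$. The crossover from $M$ to $M^{2}$ at finite squeezing remains open.

Finally, as in Ref.~\cite{vs}, $T$ counts distinct training states. Our bounds do not count the repetitions of the SWAP test needed to estimate each fidelity, or the cost of the optimization. A joint analysis of these resources is a natural next problem.

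\end{document}
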